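# ALMOST EVERYWHERE EXISTENCE OF CONTINGENT EPIDERIVATIVES IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider set-valued maps between separable Banach spaces, the image space $Z$ being ordered by a closed convex cone $C$. At almost every point of stability, the contingent cone to the epigraph is shown to be determined by the scalar epiderivatives of any decoupling of $C$ into half-spaces. When $C$ has nonempty interior we prove an alternative: either every map is epidifferentiable at almost every point of stability, or some Lipschitz curve is nowhere epidifferentiable. The first case occurs if and only if the weak\* closure in the bidual of every nonempty bounded convex subset of $Z$ has an extreme point with a least upper bound in $Z$. This condition is strictly weaker than the Radon–Nikodým property, even for normal cones. For separable Banach lattices, almost everywhere existence is equivalent to the absence of a copy of $c_0$.

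*Mathematics Subject Classification*: 26E25, 46B22, 46B40, 46G05, 49J53.

*Key words and phrases*: Set-valued maps, Contingent epiderivative, Half-spaces, Rademacher theorem, Radon–Nikodým property, Extreme points.

## 1. INTRODUCTION

Let $X\neq\{0\}$ and $Z$ be separable real Banach spaces, let $C\subset Z$ be a closed convex cone and let $F:X\to 2^Z$ be a set-valued map. We study the existence of the following derivative, due to Jahn and Rauh [14], in the form used in [18, 11].

**Definition 1.1.** $F$ is epidifferentiable at $(x,z)\in\operatorname{graph}(F)$ if there is a single-valued map $\varphi$ from a subset of $X$ to $Z$ such that
$$\operatorname{epi}(\varphi)=T(\operatorname{epi}(F),(x,z)).$$
Here $T$ is the contingent cone and epigraphs are taken with respect to $C$. The map $\varphi$ is called a contingent epiderivative.

Existence has always been the difficulty with this notion. Real-valued maps are treated in [14, 13], and pointwise criteria for vector-valued maps appear in [18, 19, 6]. Rodríguez-Marín and Sama [20], for reflexive image spaces, and Hernández, Rodríguez-Marín and Sama [11], for finite dimensional ones, avoid the difficulty. They write $C$ as an intersection of half-spaces and differentiate a stable map with respect to each of them. Their approach raises two questions.

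- Do the scalar epiderivatives obtained in this way determine the contingent cone to $\operatorname{epi}(F)$?
- For which ordered spaces is stability enough to produce an epiderivative with respect to $C$ itself?

At a prescribed point there is no positive answer even for $C=\mathbb R^2_+$, as the curve $(t\sin\log|t|,\,-t\sin\log|t|)$ shows at $0$. We therefore ask both questions almost everywhere, in the sense explained in Section 2.

The answer to the first question is then affirmative for every closed convex cone and every decoupling (Theorem 3.4). The second is governed by the following condition, where $\widetilde A$ is the weak\* closure of $A$ in the bidual of $Z$.

> **(E)** For every nonempty bounded convex set $A\subset Z$, some extreme point of $\widetilde A$ has either a least upper bound in $Z$ or no upper bound in $Z$.

Our main result, Theorem 4.4, says that (E) holds if and only if every Lipschitz curve in $Z$ is epidifferentiable almost everywhere. Suppose that $\operatorname{int}(C)\ne\emptyset$, as is assumed in [11]. Then (E) gives existence at almost every point of stability for all set-valued maps on all separable Banach spaces, and its failure gives a nowhere epidifferentiable Lipschitz curve.

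One might expect (E) to be the Radon–Nikodým property (RNP), at least for normal cones with nonempty interior. This is not so. The space $L^1[0,1]$ contains nowhere differentiable Lipschitz curves, yet it satisfies (E) for one such cone, and fails (E) for another.

The closest earlier results are the following. Daniilidis and Quincampoix [7] prove Rademacher theorems for special classes of convex-valued maps in finite dimension. Stepanov type theorems for real functions on Banach spaces can be found in [23]. The metric differentiability theorem of Kirchheim [16, 2], which has a bidual form in [8], needs no RNP, and our Proposition 3.2 is a one-sided variant of it. These results do not decide whether an epiderivative exists. The model for (E) is the theorem of Bourgain and Stegall that $Z$ has the RNP if and only if every $\widetilde A$ has an extreme point in $Z$ (see [5], and [21] for quantitative versions). The new step is to match the whole set of upper bounds of an extreme point with a value of a contingent derivative.

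Section 2 fixes the notation. Section 3 proves the decoupling formula and Section 4 the existence theorem. Section 5 decides (E) for several classes of ordered spaces.

## 2. PRELIMINARIES AND NOTATIONS

We write $B$ for the closed unit ball of $Z$, and $Z'$, $Z''$ for its dual and bidual. The cone $C$ need not be pointed. It is *solid* if $\operatorname{int}(C)\neq\emptyset$ and *normal* if $(B+C)\cap(B-C)$ is bounded. Let $C^+\subset Z'$ be the positive dual cone and $H_\lambda=\{z:\lambda(z)\ge0\}$. A family $\{H_{\lambda_i}\}_{i\in I}$ with intersection $C$ is a *representation* of $C$. A set of the form $v+C$ is called *principal*.

The relation $v\in D_c(F+C)(x,z)(u)$ means that $(u,v)\in T(\operatorname{epi}(F),(x,z))$. That is, there are $r_n\to0^+$ and $(u_n,w_n)\to(u,v)$ with
$$z+r_nw_n\in F(x+r_nu_n)+C.$$
Thus $F$ is epidifferentiable at $(x,z)$ if and only if each set $D_c(F+C)(x,z)(u)$ is empty or principal. For $\lambda\in C^+$ the scalar epiderivative is
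$$D_\uparrow(\lambda\circ F)(x,\lambda(z))(u)=\inf D_c(\lambda\circ F+\mathbb R_+)(x,\lambda(z))(u).$$
A map $f:E\subset X\to Z$ is regarded as a set-valued map with empty values outside $E$, and we abbreviate
$$\mathcal Df(x,u)=D_c(f+C)(x,f(x))(u).$$

**Definition 2.1.** Put $P=C$ if $C$ is normal and $P=\{0\}$ otherwise. The set $\Sigma(F)$ of *points of stability* consists of those $(x,z)\in\operatorname{graph}(F)$ for which there are $M,\delta>0$ such that
$$F(y)\subset z+M\|y-x\|B+P\quad\text{whenever }0<\|y-x\|<\delta. \tag{2.1}$$

In both cases $\Sigma(F)$ contains the points where $F$ is stable in the sense of [11]. If $C$ is normal and $F$ is locally Lipschitz, it contains every $(x,z)$ such that $z$ is an ideal minimal point of $F(x)$.

We order $Z''$ by declaring $\xi\le\eta$ if $\langle\lambda,\xi\rangle\le\langle\lambda,\eta\rangle$ for all $\lambda\in C^+$. For $\xi\in Z''$ put
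$$U(\xi)=\{v\in Z:\xi\le v\},\qquad \rho(\xi)=\sup\{\langle\lambda,\xi\rangle:\lambda\in C^+,\ \|\lambda\|\le1\}.$$
Condition (E) asks for an extreme point $\eta$ of $\widetilde A$ such that $U(\eta)$ is empty or principal.

Fix a weak\* dense sequence $(\mu_k)$ in $\{\lambda\in C^+:\|\lambda\|\le1\}$ and a dense sequence $(v_j)$ in $Z$. By separation,
$$\rho(z)=\sup_k\mu_k(z)=d(-z,C)\quad\text{for }z\in Z. \tag{2.2}$$
The functions $h_j(\xi)=\rho(\xi-v_j)$ are nonnegative, convex, $1$-Lipschitz and weak\* lower semicontinuous on $Z''$. Since $U(\xi)=\{v:\rho(\xi-v)=0\}$,
$$h_j(\xi)=h_j(\eta)\text{ for all }j\quad\Longrightarrow\quad U(\xi)=U(\eta). \tag{2.3}$$

The words *null* and *almost every* refer to an arbitrary fixed nondegenerate Gaussian measure $\gamma$ on $X$. For $X=\mathbb R^m$ they have their usual Lebesgue meaning. We use three standard facts (see [4, Chapter 6] and [15]).

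- **(M1)** There is a dense subspace $X_0\subset X$, the range of the covariance operator, with the following property. For $u\in X_0\setminus\{0\}$, $\gamma$ is the product of a nondegenerate normal law on $\mathbb Ru$ and a measure on a complementary closed hyperplane.
- **(M2)** Real Lipschitz functions on $X$ are Gâteaux differentiable almost everywhere.
- **(M3)** (Jankov–von Neumann.) Let $Y$ be a separable Banach space. A Borel subset of $X\times Y$ whose projection on $X$ is not null contains the graph of a bounded Borel map defined on a Borel set of positive measure.

We also use the Lusin–Souslin theorem [15]: an injective Borel map between Borel subsets of Polish spaces sends Borel sets to Borel sets.

Finally we recall two facts about a compact convex set $K$ (see [9]). By Milman's theorem, if $K$ is the closed convex hull of a set, then its extreme points lie in the closure of that set. By Choquet's lemma, the open slices of $K$ containing an extreme point form a neighborhood base at that point.

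## 3. DECOUPLING INTO HALF-SPACES

Let $E\subset X$ be nonempty and closed. The function $d(\cdot,E)$ attains its minimum at each point of $E$. By (M2), almost every $x\in E$ therefore satisfies
$$d(x+ru,E)=o(r)\quad\text{as }r\to0^+,\text{ for every }u\in X. \tag{3.1}$$
We begin with a reduction to Lipschitz maps, in the manner of Stepanov's theorem.

**Lemma 3.1.** *For every $F:X\to2^Z$ there is a countable family of Lipschitz maps $f:E\to Z$, with closed domains $E\subset X$, having the following property. For almost every $x$ and every $z$ with $(x,z)\in\Sigma(F)$, some member of the family satisfies $x\in E$, $f(x)=z$, and*
$$T(\operatorname{epi}F,(x,z))=T(\operatorname{epi}f,(x,z)).$$
*The same member satisfies the corresponding equality for $\lambda\circ F$ and $\lambda\circ f$, for every $\lambda\in C^+$.*

*Proof.* Choose $\kappa$ with $(B+P)\cap(B-P)\subset\kappa B$. For each $n$, cover $X$ by countably many sets $V$ of diameter less than $1/n$. Let $\Sigma_{n,V}$ consist of the points $(x,z)\in\operatorname{graph}(F)$ with $x\in V$ that satisfy (2.1) with $M=n$ and $\delta=1/n$. These sets cover $\Sigma(F)$. If $(x,z),(x',z')\in\Sigma_{n,V}$ and $x\ne x'$, then (2.1) at both points gives
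$$\|z-z'\|\le\kappa n\|x-x'\|.$$

The projection of $\Sigma_{n,V}$ on $X$ has only countably many isolated points, which we discard. Let $E_0$ be the set of its remaining points. If $x\in E_0$, there are $(x_k,z_k)\in\Sigma_{n,V}$ with $x_k\to x$ and $x_k\neq x$. Every $z$ with $(x,z)\in\Sigma_{n,V}$ equals $\lim z_k$, so there is only one, and we call it $f(x)$. The map $f$ is Lipschitz and extends to $E=\overline{E_0}$. Applying (2.1) at $(x_k,z_k)$ with $y=x$ and passing to the limit, we get $F(x)\subset f(x)+P$. Hence
$$F(y)\subset f(x')+n\|y-x'\|B+C\quad\text{if }x'\in E_0,\ \|y-x'\|<1/n. \tag{3.2}$$

Let $x\in E_0$ satisfy (3.1) and put $z=f(x)$. Since $\operatorname{epi}f\subset\overline{\operatorname{epi}F}$, one inclusion between the contingent cones is clear. For the other, let $z+r_kw_k\in F(x+r_ku_k)+C$ with $r_k\to0^+$ and $(u_k,w_k)\to(u,v)$. By (3.1) there are $u_k'\to u$ with $x+r_ku_k'\in E_0$. By (3.2), for large $k$,
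$$z+r_kw_k\in f(x+r_ku_k')+nr_k\|u_k-u_k'\|B+C.$$
Thus $v\in\mathcal Df(x,u)$. The argument for $\lambda\circ F$ is the same after applying $\lambda$ to (3.2). ■

Now let $f:E\to Z$ be $L$-Lipschitz, with $E$ closed. For $\lambda\in Z'$ let $f_\lambda:X\to\mathbb R$ be an $L\|\lambda\|$-Lipschitz extension of $\lambda\circ f$. If $x\in E$ satisfies (3.1) and $u\in X$, choose $u_r\to u$ with $x+ru_r\in E$ and set
$$q_r=q_r(x,u)=\frac{f(x+ru_r)-f(x)}{r}.$$
Another choice of $u_r$ changes $q_r$ by a term tending to $0$ in norm. By (2.2),
$$v\in\mathcal Df(x,u)\iff\liminf_{r\to0^+}\rho(q_r-v)=0. \tag{3.3}$$
Let $\xi(x,u)\in Z''$ be any weak\* cluster point of $q_r$ as $r\to0^+$. Then $\|\xi(x,u)\|\le L\|u\|$. Whenever $f_\lambda$ is Gâteaux differentiable at $x$,
$$\langle\lambda,\xi(x,u)\rangle=\lim_{r\to0^+}\lambda(q_r)=f_\lambda'(x)u.$$

**Proposition 3.2.** *There is a Borel set $E^*\subset E$ with $E\setminus E^*$ null, at whose points (3.1) holds and all $f_{\mu_k}$ are Gâteaux differentiable, with the following property. For all $x\in E^*$, $u\in X$, $v\in Z$ and every choice of $\xi(x,u)$,*
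$$\lim_{r\to0^+}\rho(q_r-v)=\rho(\xi(x,u)-v)=\sup_k\big(f'_{\mu_k}(x)u-\mu_k(v)\big). \tag{3.4}$$
*In particular,*
$$\mathcal Df(x,u)=U(\xi(x,u))=\{v:\mu_k(v)\ge f'_{\mu_k}(x)u\text{ for all }k\}. \tag{3.5}$$

*Proof.* We consider only points $x$ where (3.1) holds and all $f_{\mu_k}$ are differentiable. Let $s$ be the supremum in (3.4). The definition of $\rho$ and its lower semicontinuity give
$$s\le\liminf\rho(q_r-v),\qquad s\le\rho(\xi(x,u)-v)\le\limsup\rho(q_r-v).$$
It remains to prove $\limsup\rho(q_r-v)\le s$. Both sides are Lipschitz in $(u,v)$. So it suffices to prove this almost everywhere for fixed $u\in X_0\setminus\{0\}$ and fixed $v$.

Define a bounded Borel function on $X$ by
$$g(y)=\sup_k\Big(\limsup_{n\to\infty} n\big(f_{\mu_k}(y+u/n)-f_{\mu_k}(y)\big)-\mu_k(v)\Big).$$
Integrating the derivative of each $f_{\mu_k}$ along a segment and using (2.2), we obtain
$$\rho(q_r-v)\le L\|u_r-u\|+\frac1r\int_0^r g(x+\tau u)\,d\tau.$$
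By Lebesgue's differentiation theorem on lines and (M1), the right side tends to $g(x)=s$ for almost every $x\in E$. This proves (3.4), and (3.5) follows from (3.3). ■

The vectors $\xi(x,u)$ need not belong to $Z$, but their integrals do.

**Lemma 3.3.** *Let $S\subset E^*$ be Borel and let $u:S\to X$ be bounded and Borel. There is $m(S)\in Z$ with $\|m(S)\|\le L\int_S\|u\|\,d\gamma$ such that*
$$\lambda(m(S))=\int_S f_\lambda'(x)u(x)\,d\gamma(x)\quad\text{for every }\lambda\in Z'.$$

*Proof.* For each $\lambda$ the integrand equals $\langle\lambda,\xi(x,u(x))\rangle$ almost everywhere. The formula therefore defines $m(S)\in Z''$ with the stated bound, and $m(S)$ is linear in $u(\cdot)$. Approximating by simple functions, we may assume that $u$ is a nonzero constant in $X_0$. Since $Z$ is separable, the Krein–Šmulian theorem reduces the claim to showing that $\langle\lambda_n,m(S)\rangle\to0$ for every weak\* null sequence $(\lambda_n)$.

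Let $\ell$ be a line parallel to $u$ that meets $E$. Extend $f|_{E\cap\ell}$ to a Lipschitz map $\hat f:\ell\to Z$, affine on the gaps. The functions $\lambda_n\circ\hat f$ are uniformly Lipschitz and tend to $0$ pointwise, so their derivatives tend to $0$ weak\* in $L^\infty(\ell)$. These derivatives agree almost everywhere on $E\cap\ell$ with those of $f_{\lambda_n}|_\ell$. The claim follows from (M1), Fubini's theorem and dominated convergence. ■

**Theorem 3.4.** *Let $\{H_{\lambda_i}\}_{i\in I}$ be any representation of $C$ and let $F:X\to2^Z$. For almost every $x$, every $z$ with $(x,z)\in\Sigma(F)$ and every $u\in X$,*
$$D_c(F+C)(x,z)(u)=\{v\in Z:\lambda_i(v)\ge D_\uparrow(\lambda_i\circ F)(x,\lambda_i(z))(u)\text{ for all }i\in I\}. \tag{3.6}$$
*At these points $T(\operatorname{epi}F,(x,z))$ is convex.*

*Proof.* The inclusion $\subset$ follows from the definitions. Since $Z\setminus C$ is a Lindelöf space, the representation contains a countable one, so we may assume that $I$ is countable. By Lemma 3.1 it suffices to treat a Lipschitz map $f:E\to Z$. Convexity then follows from (3.5).

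Shrink $E^*$ so that all $f_{\lambda_i}$ are differentiable on it. The scalar epiderivatives at $x\in E^*$ are then the functionals $f'_{\lambda_i}(x)$. Suppose that (3.6) fails on a set that is not null. By (3.5) and (M3), there are an index $k$, a Borel set $S\subset E^*$ with $\gamma(S)>0$, and bounded Borel maps $u(\cdot)$, $v(\cdot)$ on $S$ such that
$$\lambda_i(v(x))\ge f'_{\lambda_i}(x)u(x)\ \text{ for all }i,\qquad \mu_k(v(x))<f'_{\mu_k}(x)u(x).$$
By Lemma 3.3, the vector $w=\int_Sv\,d\gamma-m(S)$ belongs to $Z$. It satisfies $\lambda_i(w)\ge0$ for all $i$, so $w\in C$. But $\mu_k(w)<0$, a contradiction. ■

**Example 1.** Separability of $Z$ cannot be omitted. Let $Z=\ell^\infty$ with its usual cone, represented by the coordinate half-spaces, and let $f(t)=(n^{-1}\sin nt)_n$. Since $f$ takes values in $c_0$, every $v\in\mathcal Df(t,1)$ is a sequence with nonnegative lower limit. The sequence $(\cos nt)_n$ belongs to the right side of (3.6), and its lower limit is negative unless $t\in2\pi\mathbb Z$.

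## 4. EXISTENCE CONDITIONS

We now show that contingent derivatives and extreme points produce the same sets of upper bounds. First we pass from a map to a convex set.

**Proposition 4.1.** *Let $f:E\to Z$ be Lipschitz, let $S\subset E^*$ be a Borel set with $\gamma(S)>0$, and let $u:S\to X$ be bounded and Borel. There is a nonempty bounded convex set $A\subset Z$ such that every extreme point $\eta$ of $\widetilde A$ satisfies*
$$U(\eta)=\mathcal Df(x,u(x))\quad\text{for some }x\in S.$$

*Proof.* Write $\xi_x=\xi(x,u(x))$. By Proposition 3.2, the functions $x\mapsto\langle\mu_k,\xi_x\rangle$ and
$$x\mapsto h_j(\xi_x)=\sup_k\langle\mu_k,\xi_x-v_j\rangle$$
are Borel. By Lusin's theorem there is a compact set $Q\subset S$ with $\gamma(Q)>0$ on which all of them are continuous.

For Borel sets $R\subset Q$ with $\gamma(R)>0$ put $a_R=m(R)/\gamma(R)$. Let $A$ be the convex hull of these points, which is bounded by Lemma 3.3. From (2.2),
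$$h_j(a_R)\le\sup_{x\in R}h_j(\xi_x). \tag{4.1}$$

Since $m$ is additive, for every $\varepsilon>0$ the set $A$ is also the convex hull of those $a_R$ with $\operatorname{diam}R<\varepsilon$. Let $\eta$ be an extreme point of $\widetilde A$. By Milman's theorem there is a net $a_{R_\alpha}\to\eta$ in the weak\* topology with $\operatorname{diam}R_\alpha\to0$. Passing to a subnet, we may assume that the sets $R_\alpha$ converge to a point $x\in Q$.

Continuity on $Q$ gives $\langle\mu_k,\eta\rangle=\langle\mu_k,\xi_x\rangle$ for all $k$, and hence $h_j(\eta)\ge h_j(\xi_x)$. The reverse inequality follows from (4.1) and the lower semicontinuity of $h_j$. Now apply (2.3) and (3.5). ■

For the converse we need a lemma. Its proof uses the device of the Bourgain–Namioka lemma (see [5]).

**Lemma 4.2.** *Let $K\subset Z''$ be weak\* compact and convex, and let $n\ge1$. Every nonempty weak\* open slice of $K$ contains a nonempty weak\* open slice on which each of $h_1,\dots,h_n$ has oscillation at most $1/n$.*

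*Proof.* It is enough to treat one function $h=h_j$ and iterate. The given slice $V$ contains extreme points of $K$, by the Krein–Milman theorem. Let $\beta$ be the supremum of $h$ over them. The compact convex sets
$$K_1=\{\zeta\in K:h(\zeta)\le\beta\},\qquad K_2=K\setminus V$$
together contain all extreme points of $K$. Hence $K=\operatorname{co}(K_1\cup K_2)$.

Choose $\theta\in(0,1)$ with $\theta\sup_Kh\le1/(2n)$ and put
$$R=\{(1-s)\zeta_1+s\zeta_2:\zeta_1\in K_1,\ \zeta_2\in K_2,\ \theta\le s\le1\}.$$
This set is compact, contains $K_2$, and contains no extreme point of $K$ that lies in $V$. On $K\setminus R$, convexity gives $h\le\beta+1/(2n)$. Therefore
$$\{\zeta\in K\setminus R:h(\zeta)>\beta-1/(2n)\}$$
is a relatively open subset of $V$ on which $h$ oscillates by at most $1/n$. It contains an extreme point of $K$, so by Choquet's lemma it contains a nonempty open slice. ■

**Proposition 4.3.** *Let $A\subset Z$ be nonempty, bounded and convex. There is a Lipschitz curve $f:[0,1]\to Z$ such that, for almost every $t$,*
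$$\mathcal Df(t,1)=U(\eta)\quad\text{for some extreme point }\eta\text{ of }\widetilde A.$$

*Proof.* Let $K=\widetilde A$. By a *height* we mean a function on $K$ of the form
$$\ell(\zeta)=\langle\lambda,\zeta\rangle-\min_K\lambda,\qquad\lambda\in Z'.$$
We call it *$n$-fine* if $h_1,\dots,h_n$ oscillate by at most $1/n$ on $\{\ell<1\}$. Every nonempty open slice is of the form $\{\ell<1\}$ for some height $\ell$.

Let $G_n$ be the set of $a\in A$ such that $\ell(a)<2^{-n}$ for some $n$-fine height $\ell$. Since $A$ is weak\* dense in $K$, Lemma 4.2 shows that $G_n$ meets every nonempty open slice of $K$. By separation in $Z$,
$$A\subset\overline{\operatorname{co}}\,G_n\quad\text{(norm closure)}. \tag{4.2}$$

We construct an approximate martingale, following the classical scheme of [12]. It consists of successively finer finite partitions $\mathcal P_n$ of $[0,1)$ into intervals of length at most $2^{-n}$, and points $a_I\in A$ for $I\in\mathcal P_n$. For $n\ge1$, each $I\in\mathcal P_n$ also carries an $n$-fine height $\ell_I$ with $\ell_I(a_I)<2^{-n}$.

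Start with the trivial partition and any point of $A$. Given $\mathcal P_n$, let $b_n$ be the maximum of $1$ and the Lipschitz constants of all heights chosen so far. By (4.2), each $I\in\mathcal P_n$ can be cut into finitely many intervals $J$ of length at most $2^{-n-1}$, with points $a_J\in G_{n+1}$, so that
$$\Big\|a_I-\sum_{J\subset I}\frac{|J|}{|I|}a_J\Big\|\le\frac{2^{-n}}{b_n}. \tag{4.3}$$
These intervals form $\mathcal P_{n+1}$, and the heights $\ell_J$ come from the definition of $G_{n+1}$.

Let $f_n$ be the continuous curve with $f_n(0)=0$ and slope $a_I$ on each $I\in\mathcal P_n$. By (4.3),
$$\|f_{n+1}-f_n\|_\infty\le2^{-n}(1+\operatorname{diam}A).$$
So $f_n$ converges uniformly to a Lipschitz curve $f$ whose difference quotients lie in $\overline A$. Let $s_I$ be the difference quotient of $f$ over $I\in\mathcal P_n$, $n\geq 1$. Summing (4.3) over the later stages gives $\|s_I-a_I\|\le2^{1-n}/b_n$, and hence $\ell_I(s_I)\le3\cdot2^{-n}$.

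Put $\xi_t=\xi(t,1)\in K$, and let $I_n(t)$ be the interval of $\mathcal P_n$ containing $t$. For each $\lambda\in Z'$ we have $\langle\lambda,\xi_t\rangle=(\lambda\circ f)'(t)$ almost everywhere. Thus $\int_I\ell_I(\xi_t)\,dt=|I|\,\ell_I(s_I)$, and
$$\int_0^1\sum_{n\ge1}\ell_{I_n(t)}(\xi_t)\,dt\le3.$$

Fix a point $t\in E^*$ at which this series converges; almost every $t$ is such a point. The function
$$\Phi=\sum_{n\ge1}\ell_{I_n(t)}:K\to[0,\infty]$$
is affine, weak\* lower semicontinuous and finite at $\xi_t$. Its minimizers form a nonempty compact face of $K$, which contains an extreme point $\eta$ of $K$.

Both $\Phi(\xi_t)$ and $\Phi(\eta)$ are finite. Hence both points lie in $\{\ell_{I_n(t)}<1\}$ for all large $n$. Since $\ell_{I_n(t)}$ is $n$-fine, $h_j(\xi_t)=h_j(\eta)$ for every $j$. We conclude by (2.3) and (3.5). ■

**Theorem 4.4.** *Let $Z$ be a separable Banach space and let $C\subset Z$ be a closed convex cone. The following are equivalent.*

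- (a) *$(Z,C)$ satisfies (E).*
- (b) *Every Lipschitz curve $f:[0,1]\to Z$ is epidifferentiable almost everywhere.*

*If $C$ is solid, they are also equivalent to each of the following.*

- (c) *For every separable Banach space $X$, every $F:X\to2^Z$ and almost every $x\in X$, the map $F$ has a contingent epiderivative, defined on all of $X$, at each point $(x,z)\in\Sigma(F)$.*
- (d) *Every Lipschitz curve $f:[0,1]\to Z$ is epidifferentiable at some point of $(0,1)$.*

*Proof.* (b) ⇒ (a). This follows from Proposition 4.3.

(a) ⇒ (b). We have $\mathcal Df(t,0)=C$, so by positive homogeneity it suffices to consider a fixed $u\in\{1,-1\}$. Let $N_u$ be the set of $t\in E^*$ for which $\mathcal Df(t,u)$ is nonempty and not principal.

We first check that $N_u$ is Lebesgue measurable. By (3.5), the map $t\mapsto\mathcal Df(t,u)$ has closed values and Borel graph over $E^*$. By the projection and representation theorems for measurable set-valued maps [3, Chapter 8], its domain is measurable, and on this domain it has measurable selections $w_n$ that are dense in every value. The points where its value is principal form the projection of the product-measurable set
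$$\{(t,v):v\in\mathcal Df(t,u),\ v\le w_n(t)\text{ for all }n\}.$$
So $N_u$ is measurable. If it were not null, Proposition 4.1 applied to a Borel subset of positive measure would contradict (E).

From now on $C$ is solid. Choose $e$ with $e+B\subset C$. Then $\lambda(e)\ge\|\lambda\|$ for $\lambda\in C^+$, so $\xi\le\|\xi\|e$ for all $\xi\in Z''$. In particular $U(\xi)$ is never empty. The implications (c) ⇒ (b) ⇒ (d) are clear.

(a) ⇒ (c). By Lemma 3.1 it suffices to treat a Lipschitz map $f:E\to Z$. For $x\in E^*$, the points $v_j$ that belong to $\mathcal Df(x,u)$ are dense in that set, because $C$ is solid. Hence $\mathcal Df(x,u)=v+C$ if and only if
$$v\in\mathcal Df(x,u),\quad\text{and}\quad v\le v_j\text{ whenever }v_j\in\mathcal Df(x,u).$$
By (3.5), these conditions define a Borel subset of $E^*\times X\times Z/(C\cap-C)$. The projection on $E^*\times X$ is injective on this subset. By the Lusin–Souslin theorem, the pairs $(x,u)$ for which $\mathcal Df(x,u)$ is principal form a Borel set.

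Suppose that the complement of this set in $E^*\times X$ has a projection on $X$ that is not null. Then (M3) gives $S$ and $u(\cdot)$ as in Proposition 4.1 such that $\mathcal Df(x,u(x))$ is nonempty and not principal for every $x\in S$. This contradicts (E).

(d) ⇒ (a). Suppose that (E) fails. Proposition 4.3 gives an $L$-Lipschitz curve $f$ and a null set $N\subset(0,1)$ such that, for $t\in(0,1)\setminus N$, formula (3.4) holds and $\mathcal Df(t,1)$ is not principal. We perturb $f$ so that epidifferentiability fails on $N$ as well.

If $C\cup-C=Z$, then $C$ is a half-space or $Z$, and every $U(\xi)$ is principal. As (E) fails, there is therefore $w\notin C\cup-C$. Choose $\lambda_1,\lambda_2\in C^+$ with $\lambda_1(w)=1$ and $\lambda_2(w)=-1$, and put $\lambda=\lambda_1+\lambda_2$.

By outer regularity, choose open sets $(0,1)=O_0\supset O_1\supset\dots\supset N$ such that
$$\int_{O_{n+1}\cap(a,b)}\frac{ds}{b-s}\le2^{-n-1}\quad\text{for every component }(a,b)\text{ of }O_n.$$
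Then $|O_{n+1}\cap(t,b)|\le2^{-n-1}(b-t)$ for $a\le t<b$, and $|O_n|\le2^{-n}$. Let $\psi$ be a primitive of the function equal to $(-1)^n$ on $O_n\setminus O_{n+1}$. Let $J(t)$ be the set of cluster values of $(\psi(t+r)-\psi(t))/r$ as $r\to0^+$. If $t\in N$ lies in the component $(a,b)$ of $O_n$, the difference quotient of $\psi$ over $(t,b)$ is within $2^{-n}$ of $(-1)^n$. Thus $\pm1\in J(t)$ for $t\in N$.

Choose $R$ with $2R>L(\lambda(e)+\|\lambda\|)$ and let $g=f+R\psi w$.

For $t\in(0,1)\setminus N$, the limit in (3.4) exists, so (3.3) gives
$$\mathcal Dg(t,1)=\mathcal Df(t,1)+RJ(t)w.$$
If $v+Rsw$, with $v\in\mathcal Df(t,1)$ and $s\in J(t)$, were a least element of this set, then $v$ would be a least element of $\mathcal Df(t,1)$. So $\mathcal Dg(t,1)$ is nonempty and not principal.

For $t\in N$, both vectors $Le\pm Rw$ belong to $\mathcal Dg(t,1)$. A least element $v$ would therefore satisfy $\lambda_i(v)\le L\lambda_i(e)-R$ for $i=1,2$. On the other hand $\lambda\circ g=\lambda\circ f$, so $\lambda(v)\ge-L\|\lambda\|$. These inequalities contradict the choice of $R$.

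Thus $g$ is epidifferentiable at no point of $(0,1)$. ■

When (c) holds, Theorem 3.4 computes the epiderivative almost everywhere: its value at $u$ is a least solution $v$ of the scalar inequalities in (3.6). For a general cone with empty interior we have proved the characterization only for curves. The most common such cones, those of Banach lattices, are treated in full below.

## 5. PARTICULAR ORDERED SPACES

A Banach space has the RNP if and only if its Lipschitz curves are differentiable almost everywhere [4, Theorem 5.21]. By Theorem 4.4, a separable space with the RNP satisfies (E) for every closed convex cone. The next result shows that the RNP is not necessary.

A Banach space $Y$ is *L-embedded* if $Y''=Y\oplus_1Y_s$ for some subspace $Y_s$. Examples are $L^1[0,1]$ and the preduals of von Neumann algebras [10]. For $0<\alpha<1$ put
$$\Lambda_\alpha=\Big\{\lambda\in L^\infty[0,1]:0\le\lambda\le\frac1\alpha,\ \int\lambda=1\Big\},$$
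$$C_\alpha=\Big\{z\in L^1[0,1]:\int\lambda z\ge0\text{ for all }\lambda\in\Lambda_\alpha\Big\}.$$
The cone $C_\alpha$ is the acceptance cone of the expected shortfall at level $\alpha$.

**Theorem 5.1.** *In each of the following cases the cone is solid and normal, and conditions (a)–(d) of Theorem 4.4 hold.*

- (i) *$Z=\mathbb R\times Y$ with $Y$ separable and L-embedded, and $C=\{(s,y):\|y\|\le s\}$.*
- (ii) *$Z=L^1[0,1]$ and $C=C_\alpha$.*

*Proof.* We show that every $U(\xi)$ is principal.

(i) The cone is clearly solid and normal. Write $\xi=(\sigma,y_0+\nu)$ with $y_0\in Y$ and $\nu\in Y_s$. Then $(s,y)\ge\xi$ if and only if
$$s-\sigma\ge\|y-y_0-\nu\|=\|y-y_0\|+\|\nu\|.$$
Hence $U(\xi)=(\sigma+\|\nu\|,y_0)+C$.

(ii) The constant function $\mathbf 1$ is an interior point of $C_\alpha$. The dual cone $C_\alpha^+=\mathbb R_+\Lambda_\alpha$ also has interior points, so $C_\alpha$ is normal.

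By the Yosida–Hewitt decomposition [22], $\xi=z+\nu$ with $z\in L^1$ and $\nu$ purely finitely additive. The parts $\nu^+$, $\nu^-$ and Lebesgue measure are mutually disjoint in the lattice of finitely additive measures. So there are disjoint sets $S_n^+$ and $S_n^-$ with
$$|S_n^\pm|\to0,\qquad\nu^\pm([0,1]\setminus S_n^\pm)\to0.$$
Put $b=\|\nu^+\|/\alpha$. Clearly $b\mathbf 1\in U(\nu)$.

Let $v\in U(\nu)$, $\lambda\in\Lambda_\alpha$ and $0<\theta<1$, and put $\lambda^\theta=(1-\theta)\lambda+\theta\mathbf 1$. Define $\lambda_n$ to be $1/\alpha$ on $S_n^+$, $0$ on $S_n^-$, and $\lambda^\theta+c_n$ elsewhere, where the constant $c_n$ makes $\int\lambda_n=1$. Then $c_n\to0$. Since $\lambda^\theta$ is bounded away from $0$ and $1/\alpha$, we have $\lambda_n\in\Lambda_\alpha$ for large $n$. Consequently
$$\int\lambda^\theta v=\lim_n\int\lambda_nv\ge\lim_n\langle\lambda_n,\nu\rangle=b.$$
Letting $\theta\to0$ gives $\int\lambda v\ge b$. Thus $v\ge b\mathbf 1$, and
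$$U(\xi)=z+\alpha^{-1}\|\nu^+\|\mathbf 1+C_\alpha. \tag{5.1}$$
■

**Example 2.** Let $f(t)=\mathbf 1_{[0,t]}\in L^1[0,1]$. This Lipschitz curve is nowhere differentiable. Each $\xi(t,u)$ is $u$ times a purely finitely additive probability. By (3.5) and (5.1), the epiderivative of $f$ with respect to $C_\alpha$ is, for almost every $t$,
$$\varphi(u)=\alpha^{-1}\max\{u,0\}\,\mathbf 1.$$
It is not linear. Moreover, for $\lambda=\mathbf 1$ we have $\lambda(\varphi(1))=1/\alpha$, while $(\lambda\circ f)'(t)=1$. So the least solution of (3.6) need not satisfy the scalar inequalities with equality.

Now order the same space by the solid normal cone $C=\{z:\|z\|\le3\int z\}$. Since $\|v-q_r(t,1)\|\to\|v\|+1$, for every $t\in(0,1)$ we have
$$\mathcal Df(t,1)=\Big\{v:\|v\|+4\le3\int v\Big\}.$$
All elements of this set have integral at least $2$, and it contains every nonnegative function $v$ with integral $2$. A least element $v_0$ would satisfy $\|v-v_0\|\le3(2-\int v_0)\le0$ for all these $v$, which is impossible. So $f$ is nowhere epidifferentiable for this cone.

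For pointed solid cones, existence without the RNP requires a copy of $\ell^1$. The Baire category argument below is modeled on Godefroy's proof that L-embedded spaces are weakly sequentially complete (see [10, Chapter IV]).

**Theorem 5.2.** *Let $C$ be pointed and solid, and suppose that $(Z,C)$ satisfies (E). Then every closed subspace $W\subset Z$ that contains no isomorphic copy of $\ell^1$ has the RNP.*

*Proof.* Choose $e$ with $e+B\subset C$. The set $\Lambda=\{\lambda\in C^+:\lambda(e)=1\}$ is convex, weak\* compact and metrizable, and it generates $C^+$.

Let $f:[0,1]\to W$ be $L$-Lipschitz and put $\xi_t=\xi(t,1)$. Apply Theorem 4.4 and (3.5) to $f$ and $-f$. For almost every $t$ there are $v(t),v'(t)\in Z$ with
$$U(\xi_t)=v(t)+C,\qquad U(-\xi_t)=v'(t)+C.$$
The Odell–Rosenthal theorem [17] says that, for a separable space $W$ without copies of $\ell^1$, every element of $W''$ is the weak\* limit of a sequence in $W$. So $\xi_t|_\Lambda$ is of the first Baire class, and its points of continuity are dense in $\Lambda$.

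Let $\lambda_0$ be such a point and let $\varepsilon>0$. The closure of the graph of $\xi_t|_\Lambda$ is compact and convex, and it does not contain $(\lambda_0,\langle\lambda_0,\xi_t\rangle+\varepsilon)$. A strictly separating hyperplane is not vertical, and constants on $\Lambda$ are represented by multiples of $e$. We thus obtain $w\in U(\xi_t)$ with $\lambda_0(w)<\langle\lambda_0,\xi_t\rangle+\varepsilon$. It follows that $\lambda_0(v(t))=\langle\lambda_0,\xi_t\rangle$. In the same way $\lambda_0(v'(t))=-\langle\lambda_0,\xi_t\rangle$.

By density, $v(t)+v'(t)$ vanishes on $\Lambda$. Since $-v'(t)\le\xi_t\le v(t)$, we get, for almost every $t$,
$$\mu_k(v(t))=(\mu_k\circ f)'(t)\quad\text{for all }k.$$

As $C$ is pointed, the $\mu_k$ separate the points of $Z$. By the Lusin–Souslin theorem they generate its Borel σ-algebra, so $v$ is measurable. If $v$ is bounded on a Borel set $S\subset E^*$, testing with the $\mu_k$ gives $\int_Sv\,d\gamma=m(S)$, where $m$ is given by Lemma 3.3 with $u\equiv1$. This vector has norm at most $L\gamma(S)$. Therefore $\|v\|\le L$ almost everywhere. Testing again gives $f(t)-f(0)=\int_0^tv(s)\,ds$, so $f$ is differentiable almost everywhere. ■

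Since $c_0$ contains no copy of $\ell^1$ and fails the RNP, Theorems 4.4 and 5.2 have the following consequence.

**Corollary 5.3.** *Let $C$ be a pointed solid closed convex cone in a separable Banach space $Z$.*

- (i) *If $Z$ contains no copy of $\ell^1$, then (E) holds if and only if $Z$ has the RNP.*
- (ii) *If $Z$ contains a copy of $c_0$, then some Lipschitz curve in $Z$ is epidifferentiable at no point of $(0,1)$. This applies, for instance, to every pointed solid closed convex cone in $C[0,1]$.*

We finish with Banach lattices. Their cones often have empty interior, and the domain of an epiderivative may then be smaller than $X$, as Definition 1.1 allows.

**Theorem 5.4.** *Let $Z$ be a separable Banach lattice with positive cone $C$. The following are equivalent.*

- (i) *$Z$ contains no isomorphic copy of $c_0$.*
- (ii) *For every separable Banach space $X$, every $F:X\to2^Z$ and almost every $x\in X$, the map $F$ is epidifferentiable at each point $(x,z)\in\Sigma(F)$.*
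- (iii) *$(Z,C)$ satisfies (E).*

*Proof.* We use the following fact [1, Theorem 4.60]: (i) holds if and only if $Z$ is a projection band in $Z''$, and if and only if no closed sublattice of $Z$ is lattice isomorphic to $c_0$.

(i) ⇒ (ii). Write $\xi\in Z''$ as $z+\nu$, with $z\in Z$ and $\nu$ in the complementary band. Both band projections are positive. Hence $U(\xi)=z+C$ if $\nu\le0$, and $U(\xi)=\emptyset$ otherwise. Apply Lemma 3.1 and (3.5).

(ii) ⇒ (iii). This follows from Theorem 4.4.

(iii) ⇒ (i). If (i) fails, there is a disjoint positive sequence $(z_n)$ equivalent to the unit vector basis of $c_0$. Enumerate the dyadic subintervals of $[0,1]$ as $(I_n)$ and define the Lipschitz curve
$$f(t)=-\sum_n|I_n\cap[0,t]|\,z_n.$$
Fix $t\in(0,1)$ that is not a dyadic rational, and put
$$s_p=-\sum_{n\le p,\ t\in I_n}z_n.$$
For each $p$ we have $q_r(t,1)\le s_p$ when $r$ is small, so $s_p\in\mathcal Df(t,1)$.

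Suppose that $v$ is a least element of $\mathcal Df(t,1)$. Given a small $r>0$, choose $n$ with $t\in I_n$ and $|I_n|<r/2$. The coefficient of $z_n$ in $q_r-s_n$ is at least $1/2$. Since $v\le s_n$,
$$(q_r-v)^+\ge(q_r-s_n)^+\ge\tfrac12z_n.$$
Thus $\rho(q_r-v)=\|(q_r-v)^+\|\ge\frac12\inf_n\|z_n\|>0$ for all small $r$, contrary to (3.3). So $f$ fails to be epidifferentiable at almost every point, and (E) fails by Theorem 4.4. ■

## REFERENCES

1. C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, 2006.
2. L. Ambrosio and B. Kirchheim, Rectifiable sets in metric and Banach spaces, *Math. Ann.*, **318** (2000), 527-555.
3. J. P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, 1990.
4. Y. Benyamini and J. Lindenstrauss, *Geometric Nonlinear Functional Analysis*, Vol. 1, Amer. Math. Soc., 2000.
5. R. D. Bourgin, *Geometric Aspects of Convex Sets with the Radon–Nikodým Property*, Lecture Notes in Math. 993, Springer, 1983.
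6. Y. Chai, S. Liu and Y. Li, The existence of contingent epiderivative for a set-valued mapping and vector variational-like inequalities, *J. Inequal. Appl.*, **2013**:352.
7. A. Daniilidis and M. Quincampoix, Extending Rademacher theorem to set-valued maps, arXiv:2212.06690.
8. N. Evseev, Weak derivatives and metric differentiability almost everywhere, arXiv:2511.02520.
9. M. Fabian, P. Habala, P. Hájek, V. Montesinos and V. Zizler, *Banach Space Theory*, Springer, 2011.
10. P. Harmand, D. Werner and W. Werner, *M-Ideals in Banach Spaces and Banach Algebras*, Lecture Notes in Math. 1547, Springer, 1993.
11. E. Hernández, L. Rodríguez-Marín and M. Sama, Epiderivatives with respect to half-spaces, *Taiwanese J. Math.*, **12** (2008).
12. R. E. Huff, Dentability and the Radon–Nikodým property, *Duke Math. J.*, **41** (1974), 111-114.
13. J. Jahn and A. A. Khan, The existence of contingent epiderivatives for set-valued maps, *Appl. Math. Lett.*, **16** (2003), 1179-1185.
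14. J. Jahn and R. Rauh, Contingent epiderivatives and set-valued optimization, *Math. Meth. Oper. Res.*, **46** (1997), 193-211.
15. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, 1995.
16. B. Kirchheim, Rectifiable metric spaces: local structure and regularity of the Hausdorff measure, *Proc. Amer. Math. Soc.*, **121** (1994), 113-123.
17. E. Odell and H. P. Rosenthal, A double-dual characterization of separable Banach spaces containing $\ell^1$, *Israel J. Math.*, **20** (1975), 375-384.
18. L. Rodríguez-Marín and M. Sama, About contingent epiderivatives, *J. Math. Anal. Appl.*, **327** (2007), 745-762.
19. L. Rodríguez-Marín and M. Sama, Variational characterization of the contingent epiderivative, *J. Math. Anal. Appl.*, **335** (2007), 1374-1382.
20. L. Rodríguez-Marín and M. Sama, $\tau^w$-contingent epiderivatives in reflexive spaces, *Nonlinear Analysis*, **68** (2008), 3780-3788.
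21. W. Schachermayer, A. Sersouri and E. Werner, Moduli of non-dentability and the Radon–Nikodým property, *Israel J. Math.*, **65** (1989), 225-256.
22. K. Yosida and E. Hewitt, Finitely additive measures, *Trans. Amer. Math. Soc.*, **72** (1952), 46-66.
23. L. Zajíček, Properties of Hadamard directional derivatives: Denjoy–Young–Saks theorem for functions on Banach spaces, arXiv:1308.2415.
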